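\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\dd}{\,\mathrm d}

\title{The Limits of Lossless Strategy Classes for Learning Utilities\\ in Simultaneous First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single item first price auction, nothing is lost by restricting bidders to monotone strategies, and this restriction makes utilities learnable from samples. Fu and Lin (2020) asked whether some lossless restriction does the same for simultaneous first price auctions. We answer the question for independent unit-demand bidders. The loss of a class of mixed strategies is the worst regret, over types and over behaviors of the opponents, that it forces on a bidder. A lossless class with learnable utilities exists for two items if each bidder's item values are independent. No such class exists for two items with correlated values, or for three items with independent values.

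We also determine the tradeoff between loss and samples. For $n$ bidders, a fixed number of items, small error $\eps$, and loss $0<\eta\le c/n$, where $c$ is an absolute constant, the best class needs $\tilde\Theta(n/(\eta^a\eps^2))$ samples. With independent item values, $a=0$ for two items and $a=1/2$ for three or more. With correlated item values, $a=1/2$ for two items and $a=1$ for three or more.
\end{abstract}

\section{Introduction}

A platform that advises bidders in a non-truthful auction must predict what a bid will earn against given strategies of the other bidders. Often it knows the distribution of their types only through samples. If it wants to search over strategies, its predictions must hold for all candidate strategies at once.

No finite sample achieves this for arbitrary strategies. \citet{FL20} got around the obstacle in the single item first price auction. Monotone strategies are \emph{lossless} there: whatever the opponents do, a bidder can do as well with a monotone strategy as with any other. Moreover, $\tilde\Theta(n/\eps^2)$ samples are necessary and sufficient to learn the utilities of all monotone strategies within $\eps$. Fu and Lin asked whether a more general lossless assumption extends these results to multi-item auctions, in particular to simultaneous first price auctions.

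A negative answer has to rule out every possible assumption. We therefore identify an assumption with the class of strategies satisfying it, and optimize over all classes. We also allow a class to lose up to $\eta$ in utility (Definition~\ref{def:loss}).

Our main result concerns unit-demand bidders and a fixed number $k$ of items. For a small absolute constant $c$, for $\eps\le c$ and $0<\eta\le c/n$, the best class of mixed strategies with loss at most $\eta$ has sample complexity
\[
\tilde\Theta\left(\frac{n}{\eta^{a}\,\eps^2}\right),
\]
where $a$ is given by Table~\ref{tab}.\footnote{The notation $\tilde O$ hides factors polylogarithmic in the parameters. Constants and logarithmic powers in upper bounds may depend on $k$. The lower bounds have absolute constants.} Where $a=0$, a lossless class attains the bound. Where $a>0$, no lossless class has utilities learnable from any finite number of samples. So the theorem of Fu and Lin extends to two items with independent values, and to no other multi-item entry of the table.

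\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $k=1$ & $k=2$ & $k\ge3$\\
\midrule
Independent item values & $0$ & $0$ & $1/2$\\
Correlated item values & $0$ & $1/2$ & $1$\\
\bottomrule
\end{tabular}
\caption{The exponent $a$. Different bidders' types are always independent.}
\label{tab}
\end{table}

\paragraph{Lower Bounds.}
We find many types whose preferred items can be switched one at a time by perturbing the competing bids. A class with small loss must follow every pattern of switches, which makes it too rich to learn. With three items, this happens even when only one value is random. A bidder pursues item~1 and chooses item~2 or item~3 as a backup. The better backup is the one more likely to be cheap when she loses item~1. As her value for item~1 rises, the answer can change arbitrarily often.

\paragraph{Our Techniques.}
The upper bounds come from four classes. For two items with independent values, best responses are monotone once the order on one item is reversed. For more items, logit responses oscillate only $\tilde O(\eta^{-1/2})$ times along each coordinate. For correlated values, a low-discrepancy summary of the competing bids has $\tilde O(1/\eta)$ bits, and a bidder can respond to the summary.

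The hardest case is two items with correlated values. Optimal utilities are convex functions of two variables, and such functions generally take about $1/\eta$ bits to describe within $\eta$. We show that the types bidding above any given threshold can nevertheless be approximated by a polygon with $\tilde O(\eta^{-1/2})$ sides. A shared random tolerance then coordinates the bids on the two items.

\paragraph{Additional Related Works.}
The closest work is \citet{FL20}, extended to correlated equilibria of single item auctions by \citet{FL25}. The factor $n$ in our lower bounds uses their idea of making each opponent active with probability about $1/n$. \citet{BSV19} learn utilities in multi-item auctions against truthful opponents, so no class of opponent strategies arises there.

A baseline for our problem is to round types to a grid of width about $\eta$ and apply the bound of \citet{GHTZ21} for product distributions with finite support. This gives exponent $1$ for independent item values and $k$ for correlated ones. We improve both. Our coordinate-by-coordinate treatment of product distributions follows \citet{CD17}.

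Monotone strategies with multidimensional types were studied by \citet{McA03} and, for simultaneous auctions of complements, by \citet{GKSS19}. Reversing one order to handle two substitutes is a standard device \citep[e.g.][]{Viv90}, as are logit responses \citep{MP95}. Our perturbations adapt the bump construction behind the entropy bounds for convex functions \citep{Bro76}. The proof of Lemma~\ref{lem:polygon} groups the kinks of a convex function by a line that meets their subdifferentials, an idea from the study of its singular set \citep{Zaj79}.

\section{Preliminaries on Auctions}
\label{sec:prelim}

\paragraph{Auctions.}
There are $n\ge2$ bidders and $k$ items. A bidder of type $v\in[0,1]^k$ values a nonempty set $S$ at $\max_{j\in S}v_j$, and the empty set at $0$. She submits a bid $b\in[0,1]^k$. Each item goes to its highest bidder, who pays her bid on it. Ties are broken by independent uniform random numbers, one per bidder and item. Utility is value minus payment.

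Bidder $i$'s type is drawn from $F_i$, independently across bidders. In the \emph{independent} model, each $F_i$ is a product of $k$ distributions. In the \emph{correlated} model, each $F_i$ is arbitrary.

\paragraph{Strategies and Loss.}
A strategy $\sigma$ measurably maps each type to a possibly random bid. An \emph{environment} for a bidder is the distribution of her opponents' bids induced by some priors and strategies. In a fixed environment, $u(v,b)$ is her interim utility. The \emph{regret} of bid $b$ for type $v$ is $\sup_{b'}u(v,b')-u(v,b)$.

\begin{defn}\label{def:loss}
The \emph{loss} of a class $\B$ of strategies is
\[
\sup_{\text{environments}}\ \inf_{\sigma\in\B}\ \sup_{v\in[0,1]^k}
\Big(\sup_b u(v,b)-\E[u(v,\sigma(v))]\Big).
\]
The class is \emph{lossless} if its loss is $0$.
\end{defn}

A class is lossless if, in every environment, each strategy is matched at all types by a member of the class. This is the property that \citet{FL20} use to justify monotone strategies when $k=1$.

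The next lemma, proved in Appendix~\ref{app:grid}, lets us work with finitely many bids.

\begin{lemma}\label{lem:grid}
For every environment and $\alpha\in(0,1]$, there is a grid $\Gamma=\Gamma_1\times\dots\times\Gamma_k$, with $|\Gamma_j|\le3/\alpha$, that contains for each type a bid of regret at most $k\alpha$.
\end{lemma}

We call $\Gamma$ an \emph{$\alpha$-grid}. It depends on the environment.

\paragraph{Two Items.}
Let $k=2$. Order both types and bids by writing $y\preceq y'$ when $y_1\le y_1'$ and $y_2\ge y_2'$. Joins and meets refer to this order. Let $w_j(b_j)$ be the probability of winning item $j$, let $w_{12}(b)$ be that of winning both, and let $P_j(b_j)$ be the expected payment for item $j$. Then
\begin{equation}\label{eq:two}
u(v,b)=v_1w_1(b_1)+v_2w_2(b_2)-\min\{v_1,v_2\}\,w_{12}(b)-P_1(b_1)-P_2(b_2).
\end{equation}
On the triangle $v_1\ge v_2$, this is affine in $v$ with slope $x(b)=(w_1,w_2-w_{12})$. On the triangle $v_1\le v_2$, the slope is $x(b)=(w_1-w_{12},w_2)$. In either case $x(b)\in[0,1]^2$, and $b\preceq b'$ implies $x(b)\preceq x(b')$. Also, $w_{12}$ has nonnegative increments over rectangles. Hence:
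\begin{enumerate}
\item[(A)] $u(v,b\vee b')+u(v,b\wedge b')\ge u(v,b)+u(v,b')$.
\item[(B)] If $b\preceq b'$, then $u(v,b')-u(v,b)$ is nondecreasing in $v$ under $\preceq$.
\end{enumerate}
Both properties hold for arbitrary functions $P_1,P_2$. By the theorem of \citet{Top78}, they imply that the maximizers of $u(v,\cdot)$ on a finite grid have a least and a greatest element, and that both are nondecreasing in $v$ under $\preceq$.

Call a pure strategy \emph{cross-monotone} if it preserves $\preceq$. Taking the greatest maximizer on an $\alpha$-grid and letting $\alpha\to0$ proves the following.

\begin{prop}\label{prop:cross}
For $k=2$, the cross-monotone strategies form a lossless class.
\end{prop}

\section{Sample Complexity of Utility Estimation}
\label{sec:main}

A sample is a type profile drawn from $\prod_iF_i$. Write $u_i(v,b,\sigma_{-i})$ for the interim utility of bidder $i$ with type $v$ and bid $b$ against the strategies $\sigma_{-i}$.

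\begin{defn}
An algorithm \emph{$(\eps,\delta)$-learns the utilities over $\B$ with $m$ samples} if the following holds for every prior in the model. With probability at least $1-\delta$, it estimates $u_i(v,b,\sigma_{-i})$ within $\eps$ simultaneously for all $i$, $v$, $b$ and all $\sigma_{-i}\in\B^{n-1}$.
\end{defn}

This agrees with the definition of \citet{FL20} for classes that contain the constant strategies, as the monotone class does. Throughout, $a$ is the exponent in Table~\ref{tab}.

\subsection{Upper Bound on Sample Complexity}

\begin{thm}\label{thm:upper}
Fix $k$ and one of the two models, and let $\eps,\delta,\eta\in(0,1)$.
\begin{enumerate}
\item If $a=0$, there is a lossless class of pure strategies whose utilities can be $(\eps,\delta)$-learned with $\tilde O(n/\eps^2)$ samples.
\item If $a>0$, there is a class of loss at most $\eta$ whose utilities can be $(\eps,\delta)$-learned with $\tilde O(n/(\eta^a\eps^2))$ samples. Its strategies are mixed when $a=1/2$ and pure when $a=1$.
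\end{enumerate}
\end{thm}

The algorithm reports the utilities under $\prod_i\hat F_i$. In the correlated model, $\hat F_i$ is the empirical distribution of bidder $i$'s type. In the independent model, it is the product of her $k$ empirical marginals.

\subsubsection{Blocking Functions}

A \emph{lower box} is a set $Q=\prod_jQ_j$, where each $Q_j$ has the form $[0,t)$ or $[0,t]$. The \emph{blocking functions} of $\B$ are the functions $g(v)=\Pr[\sigma(v)\notin Q]$, for $\sigma\in\B$ and lower boxes $Q$. We write $Fg$ for $\int g\dd F$.

\begin{lemma}\label{lem:block}
Suppose that $|(\hat F_ig)^{1/2}-(F_ig)^{1/2}|\le\xi$ for every bidder $i$ and every blocking function $g$. Then all reported utilities have error $O(\xi\sqrt n)$.
\end{lemma}

\begin{proof}
Fix bidder $i$ and her bid, and condition on the tie-breaking numbers. She beats a given opponent on every item of a set $T$ exactly when that opponent's bid lies in a certain lower box. So she wins all of $T$ with probability $\prod_{l\ne i}(1-F_lg_l)$, for some blocking functions $g_l$.

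On $[0,1]^{n-1}$, the gradient of $r\mapsto\prod_l(1-r_l^2)$ has squared norm at most
\[
4\sum_l r_l^2\prod_{l'\ne l}(1-r_{l'}^2)\le4,
\]
because the sum is the probability of exactly one success in independent trials. The probability of winning all of $T$ therefore has error at most $2\xi\sqrt n$. By inclusion--exclusion, utility is a linear combination of these $2^k$ probabilities, with coefficients bounded in terms of $k$.
\end{proof}

It thus suffices to obtain $\xi^2=\tilde O(\eta^{-a}/m)$ for each bidder with probability $1-\delta/n$. We use the following relative deviation bound.

\begin{thm}[See \citealp{BBL05}, Theorem 5.1]\label{thm:vc}
Suppose a family of sets cuts at most $\Pi$ subsets from any $2m$ points. Let $\hat F$ be the empirical distribution of $m$ samples from $F$, and let $\nu=F+\hat F$. With probability at least $1-\delta$, every set $A$ in the family satisfies
\[
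|\hat F(A)-F(A)|\le2\sqrt{\nu(A)\ln(8\Pi/\delta)/m}.
\]
\end{thm}

Note that $|p-p'|\le\xi\sqrt{p+p'}$ implies $|\sqrt p-\sqrt{p'}|\le\xi$.

We will apply the theorem to sequences of families $\mathcal A_1,\mathcal A_2,\dots$, where $\mathcal A_D$ has $\Pi\le(2m)^{O(D)}$. Allot failure probability $2^{-D}\delta/(nk)$ to $\mathcal A_D$. Then, with probability at least $1-\delta/(nk)$,
\begin{equation}\label{eq:vc}
|\hat F(A)-F(A)|\le\sqrt{\gamma D\,\nu(A)}\qquad\text{for all $D$ and all $A\in\mathcal A_D$},
\end{equation}
where $\gamma=O(\log(mn/\delta)/m)$.

\subsubsection{Independent Item Values}

Call $g:[0,1]^k\to[0,1]$ \emph{$L$-simple} if, on each axis-parallel line, $\{g>s\}$ is a union of $N(s)$ intervals, where $\int_0^1N(s)\dd s\le L$.

\begin{lemma}\label{lem:simple}
In the independent model, with probability at least $1-\delta$, every bidder $i$ and every $L$-simple $g$ satisfy $|(\hat F_ig)^{1/2}-(F_ig)^{1/2}|\le k\sqrt{\gamma L}$.
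\end{lemma}

\begin{proof}
Apply \eqref{eq:vc} to each of the $nk$ marginals, with $\mathcal A_D$ the unions of $D$ intervals. For a marginal $F$ and a restriction of $g$ to a line in the corresponding direction, Cauchy--Schwarz gives
\[
|\hat Fg-Fg|\le\int_0^1\sqrt{\gamma N(s)\,\nu(g>s)}\dd s\le\sqrt{\gamma L\,\nu g}.
\]
So the square roots of the two expectations differ by at most $\sqrt{\gamma L}$. By the triangle inequality in $L^2$, this remains true after averaging over any distribution of the other coordinates. Now replace the $k$ marginals one at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} in the independent model]
Use monotone strategies for $k=1$ and cross-monotone strategies for $k=2$. Each coordinate of the bid is monotone along each axis-parallel line, so the blocking functions are $2$-simple. Lemmas~\ref{lem:block} and~\ref{lem:simple} finish these cases.

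Let $k\ge3$. Put $\alpha=\eta/(2k)$ and $\tau=\eta/(2k\ln(3/\alpha))$. For each environment, include in $\B$ the strategy that chooses $b$ from an $\alpha$-grid $\Gamma$ with probability proportional to $e^{u(v,b)/\tau}$. This distribution maximizes expected utility plus $\tau$ times entropy. Its regret is therefore at most $k\alpha+\tau\ln|\Gamma|\le\eta$.

Vary $v_j$ and fix the other values. For each $b$, the slope $Y_b=\partial u(v,b)/\partial v_j$ is a nondecreasing step function with values in $[0,1]$. Between its jumps, a blocking function $g$ of the strategy satisfies
\[
g'=\operatorname{Cov}(\mathbf 1[b\notin Q],Y_b)/\tau,
\qquad\text{while}\qquad
(\E Y_b)'=\operatorname{Var}(Y_b)/\tau.
\]
The jumps of $\E Y_b$ are upward, so $\int_0^1\operatorname{Var}(Y_b)\dd v_j\le\tau$. By Cauchy--Schwarz, $\int_0^1|g'|\dd v_j\le\tau^{-1/2}$.

Since $g$ is continuous and piecewise smooth, this last integral equals $\int_0^1|g^{-1}(s)|\dd s$. Thus $g$ is $(1+\tau^{-1/2})$-simple, and the two lemmas apply again.
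\end{proof}

\subsubsection{Correlated Item Values}

The two models coincide for $k=1$, and Section~\ref{sec:two} treats $k=2$. For $k\ge3$ we use a theorem of \citet{AD14}. For every probability measure on $[0,1]^k$ and every $N$, there are $N$ points whose empirical measure agrees with it on all boxes anchored at the origin, up to error $63\sqrt k\,(2+\log_2N)^{(3k+1)/2}/N$.

\begin{proof}[Proof of Theorem~\ref{thm:upper} in the correlated model, $k\ge3$]
Fix an environment and an $\alpha$-grid. Number the bids in each $\Gamma_j$ increasingly. Let $\pi_j$ be the least index that wins item $j$, or $|\Gamma_j|+1$ if none does. The random vector $\pi$ determines the set won by every grid bid.

Apply the cited theorem to a rescaled copy of $\pi$, and round the resulting points up to index vectors. We obtain $\tilde O(1/\alpha)$ index vectors that approximate the joint distribution function of $\pi$ within $\alpha$. The \emph{summary} of the environment consists of these vectors, the sizes $|\Gamma_j|$, and the expected payment of each bid in each $\Gamma_j$, rounded to a multiple of $\alpha$. It has $\tilde O(1/\alpha)$ bits. By inclusion--exclusion, it determines the utility of every index vector for every type within $O(\alpha)$.

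Include in $\B$ the strategy that selects the lexicographically first index vector maximizing this estimate and submits the corresponding grid bid. Its regret is $O(\alpha)$, which is at most $\eta$ for a suitable $\alpha=\Theta(\eta)$.

A blocking function of this strategy is the indicator of a set determined by the summary and $k$ index thresholds. Although $\B$ is infinite, there are only $\exp(\tilde O(1/\eta))$ such sets. Theorem~\ref{thm:vc} and Lemma~\ref{lem:block} complete the proof.
\end{proof}

\subsection{Lower Bound on Sample Complexity}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every $k$ and both models. Let $0<\eps\le c$ and $0<\eta\le c/n$. For every class of mixed strategies with loss at most $\eta$, any algorithm that $(\eps,1/3)$-learns its utilities needs $\Omega(n/(\eta^a\eps^2))$ samples.

In particular, if $a>0$, no finite number of samples suffices for any lossless class.
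\end{thm}

The last statement follows by letting $\eta\to0$. The condition $\eta\le c/n$ excludes a degenerate use of the loss. A mixed strategy can afford to bid $1$ on every item with probability about $\eta/k$. With many more than $k/\eta$ such opponents, every bid below $1$ almost always loses, regardless of the prior.

Fix an item $j$ and a threshold $t\in(0,1/2]$. In a given environment, call a type \emph{$\Delta$-high} if all bids with $b_j\le t$ have regret at least $\Delta$. Call it \emph{$\Delta$-low} if all bids with $b_j\ge t$ have regret at least $\Delta$.

\begin{lemma}\label{lem:force}
Let $\eta>0$ and $\eps\le1/800$, and let $v^0,\dots,v^D$ be types, with $D\ge1$. Suppose that for every $\omega\in\{\pm1\}^D$ there is an environment in which
\begin{enumerate}
\item $v^0$ is $200n\eta$-low, and
\item each $v^l$ with $l\ge1$ is $200\eta$-high if $\omega_l=1$ and $200\eta$-low if $\omega_l=-1$.
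\end{enumerate}
Then $(\eps,1/3)$-learning the utilities over any class of loss at most $\eta$ needs $\Omega(nD/\eps^2)$ samples, even for priors supported on these types.
\end{lemma}

The proof uses Fano's inequality and is in Appendix~\ref{app:force}. We prove Theorem~\ref{thm:lower} by constructing $D=\Omega(\eta^{-a})$ such types. In each construction $v^0$ is $\Delta_0$-low for an absolute constant $\Delta_0>0$, which suffices because $\eta\le c/n$.

In all our environments, one opponent submits a random vector of \emph{prices} and the other opponents bid $0$. A bid equal to a positive price thus wins with probability $1/2$. Items we do not mention have value $0$ and price $1$, so bidding on them never helps. Let $\Lambda(y)=\max\{0,1-|y|\}$.

For $a=0$, take $v^0=0$, $v^1=(1,0,\dots,0)$, $j=1$ and $t=1/2$. The type $v^1$ is $1/4$-high if item~1 has price $1/2$, and $1/4$-low if it has price $1/4$. The type $v^0$ is $1/4$-low in both environments. The two types differ in one coordinate, so every prior on them has independent item values.

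\subsubsection{Three Items with Independent Values}

Let $h=\sqrt{800\eta}$, which is at most $0.05$ for small $c$. Choose $D=\lfloor0.05/h\rfloor$ nonoverlapping intervals of radius $h_l=h$ in $[0.05,0.15]$, with centers $s^1,\dots,s^D$. Put $s^0=0.25$, $h_0=0.05$ and $\omega_0=-1$. The types are
\[
v^l=(0.45+2s^l,\ 0.5,\ 0.5),\qquad l=0,\dots,D.
\]
They differ only in the first coordinate, so every prior on them has independent item values. Given $\omega$, define
\[
\psi(q)=\sum_{l=0}^D\omega_lh_l^2\,\Lambda\Big(\frac{q-s^l}{h_l}\Big).
\]
Then $|\psi'|\le0.05$ and $\psi(0)=\psi(1)=0$.

The price $p$ of item~1 is uniform on $[0,1]$. Given $p$, the prices of items 2 and~3 are
\[
\begin{cases}
(0.1,\,1)&\text{with probability }0.1+\psi'(p),\\
(1,\,0.1)&\text{with probability }0.1-\psi'(p),\\
(0.1,\,0.1)&\text{with probability }0.8.
\end{cases}
\]

Suppose type $v^l$ bids $q$ on item~1, bids just above $0.1$ on a set $A\subseteq\{2,3\}$ of backups, and bids $0$ elsewhere. Each backup is cheap with probability $0.9$. The probability that she loses item~1 while item~3 is cheap is $0.9(1-q)+\psi(q)$. For item~2 it is $0.9(1-q)-\psi(q)$. Put $R=0.36+(s^l)^2$. As the backup bids decrease to $0.1$, her utilities tend to
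\begin{align*}
u_{\{3\}}(q)&=R-(q-s^l)^2+\psi(q)/2,\\
u_{\{2\}}(q)&=R-(q-s^l)^2-\psi(q)/2,\\
u_{\{2,3\}}(q)&=R-(q-s^l)^2+0.05(1-q)-0.09<R,\\
u_\emptyset(q)&=q(v^l_1-q)\le1/4<R.
\end{align*}

Inside the $l$-th interval, $\psi$ has the sign of $\omega_l$. Outside it, $|\psi(q)|\le(q-s^l)^2$. If $\omega_l=1$, the set $A=\{3\}$ thus gives $R+h_l^2/2$ at $q=s^l$, while every other set gives at most $R$ at every $q$. If $\omega_l=-1$, the same holds for $A=\{2\}$.

An arbitrary bid earns no more than a mixture of these options in which $3\in A$ with probability $0$, $1/2$ or $1$, according as $b_3$ is below, equal to or above $0.1$. Take $j=3$ and $t=0.1$. Then $v^l$ is $h_l^2/4$-high if $\omega_l=1$, and $h_l^2/4$-low otherwise. Lemma~\ref{lem:force} gives the bound $\Omega(n/(\sqrt\eta\,\eps^2))$.

\subsubsection{Two or Three Items with Correlated Values}

We use $d\in\{1,2\}$ \emph{risky} items and one \emph{safe} item, whose price is always $t=1/2$. Risky item $r$ has price $(1+p_r)/2$ for a random $p_r\in[0,1]$. We write a bid on it as $(1+q_r)/2$ with $q_r\in[0,1]$; lower bids are equivalent to $q_r=0$.

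Let $h\le0.05$. Choose $D=\lfloor0.05/h\rfloor^d$ nonoverlapping cubes of side $2h$, with centers $s^1,\dots,s^D$. Place them in $[0.1,0.2]$ if $d=1$, and in $[0.1,0.2]\times[0,0.1]$ if $d=2$. Define
\[
\psi(q)=-\frac{h^2}{64}\sum_{l=1}^D\omega_l\prod_{r=1}^d\Lambda\Big(\frac{q_r-s^l_r}{h}\Big).
\]
We now give the prices and the risky values of the type associated with a center $s=s^l$.

\paragraph{One risky item.}
Let $p_1$ have distribution function $q+\psi(q)$, and set $v_1=1/2+s$. Bidding only on the risky item earns
\[
\frac{s^2}2-\frac{(q-s)^2}2+\Big(s-\frac q2\Big)\psi(q).
\]

\paragraph{Two risky items.}
Let $(p_1,p_2)$ have distribution function $q_1q_2-\psi(q)$. Its density is within $1/64$ of $1$, and its marginals are uniform. Set
\[
v_2=\frac{1/2+s_2}{1-s_1}\in\Big[\frac12,\frac34\Big],\qquad v_1=\frac12+s_1+v_2s_2<1.
\]
Then $v_1-v_2=(s_1-s_2)(1-v_2)\ge0$. By \eqref{eq:two}, bidding only on the risky items earns
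\[
\Big(v_1-\frac12\Big)q_1+\Big(v_2-\frac12\Big)q_2-v_2q_1q_2-\frac{q_1^2+q_2^2}2+v_2\psi(q).
\]
The quadratic part is stationary at $q=s$, and its Hessian has eigenvalues $-1\pm v_2\le-1/4$.

\paragraph{The safe item.}
In both cases, the utility from the risky items alone has the form $u_0(q)+\kappa(q)\psi(q)$, where $u_0$ does not depend on $\omega$. With $R=u_0(s)$, we have
\[
u_0(q)\le R-\|q-s\|_2^2/8,\qquad|\kappa|\le1,\qquad
\kappa(q)\ge1/40\ \text{ if }\|q-s\|_\infty\le h/2.
\]
Also $0\le R\le1/2$, since $R$ is the optimal utility when $\psi=0$ and every purchase costs at least $1/2$.

Put $\Delta=h^2/10240$. If $\omega_l=-1$, then $q=s$ earns at least $R+\Delta$. If $\omega_l=1$, every $q$ earns at most $R-\Delta$. Indeed, $\psi(q)\le-h^2/256$ when $\|q-s\|_\infty\le h/2$, and every other $q$ earns at most $R-h^2/32+h^2/64$.

Complete the type $v^l$ by giving the safe item value $1/2+R$. Bidding just above $1/2$ on that item alone earns arbitrarily close to $R$. Whenever the bidder wins the safe item, her utility is at most $R$, because winning any risky item as well raises her payment to at least $1$.

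Take $j$ to be the safe item. Allowing for ties, $v^l$ is $\Delta/2$-high if $\omega_l=1$ and $\Delta/2$-low otherwise. The type $v^0=0$ is $1/4$-low. Choose $h=\Theta(\sqrt\eta)$ so that $\Delta=400\eta$. Then $D=\Omega(\eta^{-d/2})$, and Lemma~\ref{lem:force} gives exponent $1/2$ for two items and exponent $1$ for three or more. This completes the proof of Theorem~\ref{thm:lower}.

\section{Two Items with Correlated Values}
\label{sec:two}

We now prove the remaining case of Theorem~\ref{thm:upper}. Fix an environment, a finite grid $\Gamma$ and a lower box $Q$. For $j=1,2$, let
\[
f_j(v)=\max_{b\in\Gamma:\,b_j\notin Q_j}u(v,b)-\max_{b\in\Gamma:\,b_j\in Q_j}u(v,b),
\]
where an empty maximum is $-\infty$. This is the advantage of bidding high on item $j$. We first approximate its level sets and then construct the strategies.

\subsection{Approximation by Polygons}

A \emph{cell} is the intersection of $[0,1]^2$ with at most three open or closed half-planes.

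\begin{lemma}\label{lem:polygon}
For every $\theta\in\mathbb R$ and $\zeta\in(0,1]$, there is a union $A$ of $O(\zeta^{-1/2}\log(2/\zeta))$ cells such that
\[
\{f_j>\theta+4\zeta\}\subseteq A\subseteq\{f_j>\theta\}.
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
By symmetry take $j=1$. We may assume that both maxima range over nonempty sets. Let $t=\max(\Gamma_1\cap Q_1)$.

Choose $\theta'\in(\theta+\zeta,\theta+3\zeta)$ and add it to $P_1(b_1)$ for all $b_1>t$. By avoiding finitely many choices of $\theta'$, we ensure that
\begin{equation}\label{eq:generic}
P_1(b_1)\ne P_1(b_1')\quad\text{for all grid bids }b_1'\le t<b_1.
\end{equation}
For the rest of the proof, utilities use these modified payments, and optimality and regret refer to $\Gamma$. Let $U^+$ and $U^-$ be the best utilities with $b_1>t$ and with $b_1\le t$. Put $f=U^+-U^-=f_1-\theta'$. It suffices to find $A$ with $\{f>\zeta\}\subseteq A\subseteq\{f\ge-\zeta\}$.

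\medskip\noindent\emph{Step 1: the boundary curve.}
The function $f$ is Lipschitz. It is also nondecreasing under $\preceq$. To see this, let $v'\preceq v$, let $b$ attain $U^-(v)$, and let $b'$ attain $U^+(v')$. By (A) and (B),
\[
f(v)\ge u(v,b\vee b')-u(v,b)\ge u(v,b')-u(v,b\wedge b')\ge u(v',b')-u(v',b\wedge b')\ge f(v').
\]

If $f$ has no zero, take $A$ to be the square or the empty set. Otherwise, let $I$ be the set of $s$ such that the antidiagonal $v_1+v_2=s$ contains a zero. As $s$ grows, the value of $f$ at the upper left endpoint first decreases and then increases, and the value at the lower right endpoint does the reverse. Hence $I$ is a closed interval.

For $s\in I$, let $z(s)$ be the leftmost zero on that antidiagonal. Both coordinates of $z(s)$ are nondecreasing in $s$. Otherwise one such zero would lie strictly above and to the left of another. Then $f$ would vanish on the rectangle between them, and the second zero would not be leftmost. In particular, $z$ is Lipschitz.

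Build a polygonal path greedily, starting from $z(\min I)$. From the current vertex, move to the last point $z(s)$ such that $|f|\le\zeta$ on the whole connecting segment. By the Lipschitz bounds, the path reaches $z(\max I)$ in finitely many steps.

On each antidiagonal in $I$, put in $A$ the points on or to the right of the path. On each of the two remaining regions of the square, $f$ has constant sign; put the region in $A$ if that sign is positive. Monotonicity of $f$ gives the required inclusions. It remains to count the vertices of the path.

\medskip\noindent\emph{Step 2: the vertices are separated.}
Keep every second vertex. Of these, keep the ones in whichever of the triangles $v_1\ge v_2$ and $v_1\le v_2$ contains more. Call them $v^1,\dots,v^D$, in order. They are at least a quarter of all vertices. By the greedy choice, $|f|>\zeta$ somewhere on the segment between any two of them. On our triangle, $u(\cdot,b)$ is affine with slope $x(b)$.

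Let $\underline b^l\preceq\overline b^l$ be the least and greatest optimal bids of $v^l$. Since $f(v^l)=0$, we have $\underline b^l_1\le t<\overline b^l_1$.

Let $l<l'$. On the segment from $v^l$ to $v^{l'}$, the convex functions $U^+$ and $U^-$ have the same endpoint values, so both lie below the same chord. They lie above $u(\cdot,\overline b^l)$ and $u(\cdot,\underline b^l)$, respectively. If both of these bids had regret at most $\zeta$ for $v^{l'}$, then $|f|\le\zeta$ on the segment. So one of them has regret greater than $\zeta$.

Let $J_l$ be the middle third of the segment from $x(\underline b^l)$ to $x(\overline b^l)$. Each point of $J_l$ is the slope of an optimal mixture for $v^l$ that puts weight at least $1/3$ on each bid. Take one such mixture for $l$ and one for $l'$, and add the regret of each for the other type. Payments cancel, leaving
\begin{equation}\label{eq:sep}
\langle v^{l'}-v^l,\ y'-y\rangle>\zeta/3\qquad\text{for all }y\in J_l,\ y'\in J_{l'}.
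\end{equation}

\medskip\noindent\emph{Step 3: the slopes stay near a short path.}
We claim that $\overline b^l_2\le\underline b^{l'}_2$ whenever $l\le l'$. Write $v=v^l$, $v'=v^{l'}$, $b=\overline b^l$ and $b'=\underline b^{l'}$. Then $v\le v'$ coordinatewise and $b_1>b_1'$. Suppose also that $b_2>b_2'$.

In the triangle $v_1\ge v_2$, consider raising the second bid from $b_2'$ to $b_2$. The value gained is the value of item~2 times the probability of newly winning it while losing item~1. This gain is at least as large for type $v'$ with first bid $b_1'$ as for type $v$ with first bid $b_1$. The change in payment is the same. Since $b$ is optimal for $v$, the bid $(b_1',b_2)$ is optimal for $v'$. This contradicts the choice of $b'$ as least.

In the triangle $v_1\le v_2$, consider raising the first bid from $b_1'$ to $b_1$. Let $p$ and $p'$ be the probabilities of newly winning item~1 while losing item~2, with second bids $b_2$ and $b_2'$ respectively. Then $p\le p'$, and optimality gives
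\[
P_1(b_1)-P_1(b_1')\le v_1p\le v_1'p'\le P_1(b_1)-P_1(b_1').
\]
By \eqref{eq:generic} the common value is nonzero, so $v_1=v_1'$. Thus $v'\preceq v$, and monotonicity of least maximizers gives $b'\preceq\underline b^l\preceq b$. This contradicts $b_2>b_2'$ and proves the claim.

Set $r_l=\max_{l'\le l}\overline b^{l'}_2$ and $c^l=x(t,r_l)$. By the claim, $\underline b^l\preceq(t,r_l)\preceq\overline b^l$. So $c^l$ lies in the rectangle with corners $x(\underline b^l)$ and $x(\overline b^l)$. Every point of $J_l$ is therefore within
\[
G_l=\|x(\overline b^l)-x(\underline b^l)\|_\infty
\]
of $c^l$ in each coordinate. All four coordinates of $(v^l,c^l)$ are monotone in $l$ and lie in $[0,1]$. Hence, for each $G\le1$, the indices split into at most $5/G$ blocks on which $(v^l,c^l)$ has $\ell_1$-diameter at most $G$.

\medskip\noindent\emph{Step 4: counting.}
Let $h=\sqrt\zeta/3$. If two indices with $G_l\le h$ shared a block of diameter $h$, the inner product in \eqref{eq:sep} would be at most $h\cdot3h=\zeta/3$. So there are at most $5/h$ such indices.

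Now fix a power of two $G\in(h,1]$. Consider the indices with $G/2<G_l\le G$ in one block of diameter $G$. Their segments $J_l$ lie in a square of side $3G$, and each extends more than $G/6$ in some coordinate. So each meets one of the at most $38$ axis-parallel lines that cross this square at multiples of $G/6$.

For the indices assigned to one line, choose points $y^l\in J_l$ on that line. These points vary in only one coordinate, say the second. For $l<l'$, \eqref{eq:sep} becomes
\[
(v^{l'}_2-v^l_2)(y^{l'}_2-y^l_2)>\zeta/3.
\]
The first factor is nonnegative, so both are positive and their sum exceeds $\sqrt\zeta$. But $v^l_2+y^l_2$ varies by at most $4G$. The line therefore has at most $1+4G/\sqrt\zeta$ indices.

Summing over lines and blocks gives $O(\zeta^{-1/2})$ indices for each $G$. There are $O(\log(2/\zeta))$ choices of $G$, which proves the lemma.
\end{proof}

\subsection{The Strategies and Their Sample Complexity}

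Approximating the two bids separately is not safe. A bidder who is nearly indifferent between the items could end up bidding high on both, or on neither. We coordinate the bids through one random tolerance.

\begin{proof}[Proof of Theorem~\ref{thm:upper} in the correlated model, $k=2$]
Let $\alpha=\eta/4$. For each environment, fix an $\alpha$-grid and include the following strategy in $\B$. Draw $s$ uniformly from $(0,1)$, and consider the grid bids whose utility is within $\alpha s$ of the best grid bid. Submit the largest first coordinate and the smallest second coordinate among them.

The submitted bid is the join of two of these bids. By (A), it is within $2\alpha$ of the best grid bid. Lemma~\ref{lem:grid} then bounds the loss of $\B$ by $4\alpha=\eta$.

Fix such a strategy and a lower box $Q$, with blocking function $g$. The first bid leaves $Q_1$ exactly when $f_1(v)\ge-\alpha s$. The second leaves $Q_2$ exactly when $f_2(v)>\alpha s$. Let $g_1$ and $g_2$ be $1+f_1/\alpha$ and $f_2/\alpha$, clipped to $[0,1]$. Then
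\[
g=\int_0^1\mathbf 1_{A_s}\dd s,\qquad\text{where }A_s=\{g_1>1-s\}\cup\{g_2>s\}.
\]
In particular, $g_1,g_2\le g$.

Put $\rho_r=2^{-r}$ and $A_s^0=\emptyset$. For $r\ge1$, Lemma~\ref{lem:polygon} gives a union $A_s^r$ of at most
\[
D_r=O\big((\alpha\rho_r)^{-1/2}\log(2/(\alpha\rho_r))\big)
\]
cells, where we take $D_r$ nondecreasing, such that
\[
\{g_1>1-s+\rho_r\}\cup\{g_2>s+\rho_r\}\subseteq A_s^r\subseteq A_s.
\]
These inclusions also hold for $r=0$. Thus $A_s^r\to A_s$ pointwise, and the symmetric difference of $A_s^r$ and $A_s^{r+1}$ is contained in
\[
C_s^r=\{1-s<g_1\le1-s+\rho_r\}\cup\{s<g_2\le s+\rho_r\}.
\]

Fix a bidder with prior $F$. Apply \eqref{eq:vc} with $\mathcal A_D$ the differences of two unions of at most $D$ cells. Half-planes cut $O(m^2)$ subsets from $2m$ points, so this family has $\Pi\le(2m)^{O(D)}$. The resulting event does not depend on the strategy or on $Q$. On this event, telescoping over $r$ and integrating over $s$ gives
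\begin{equation}\label{eq:chain}
|\hat Fg-Fg|\le2\sum_{r\ge0}\sqrt{\gamma D_{r+1}}\int_0^1\sqrt{\nu(C_s^r)}\dd s.
\end{equation}

For $y\in[0,1]$ and $\rho>0$, the integral of $s+\rho$ over $\{s\ge0:s<y\le s+\rho\}$ is at most $\min\{y,\rho\}(y+\rho)\le2\rho y$. Cauchy--Schwarz with weight $s+\rho$ therefore gives
\[
\int_0^1\sqrt{\nu(s<g_j\le s+\rho)}\dd s\le\sqrt{2\rho\ln(1+1/\rho)\,\nu g},\qquad j=1,2.
\]
Substitute this into \eqref{eq:chain}. The $r$-th term decays as $2^{-r/4}$ times a polynomial in $r$, so
\[
|\hat Fg-Fg|=O\Big(\sqrt{\gamma\,\alpha^{-1/2}\log(2/\alpha)\,\nu g}\Big).
\]
Lemma~\ref{lem:block} applies with $\xi^2=\tilde O(\eta^{-1/2}/m)$, which completes the proof.
\end{proof}

\section{Conclusion}

For unit-demand bidders in simultaneous first price auctions, a lossless restriction can make utilities learnable only for one item, or for two items with independent values. In every other case some loss is unavoidable. For loss up to $c/n$, we determined the resulting sample complexity up to logarithmic factors.

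Several questions remain. We did not optimize the dependence on the number of items. Our two upper bounds with exponent $1/2$ use mixed strategies, and we do not know whether pure strategies attain them. Our hard priors are discrete, so smooth priors may admit better tradeoffs. Finally, we measured loss against all behaviors of the opponents, as in the single item argument for monotonicity. Our lower bounds do not apply to the weaker task of learning one equilibrium for one prior.

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}
\subsection{Proof of Lemma~\ref{lem:grid}}
\label{app:grid}

Let $w_j(y)$ be the probability of winning item $j$ with bid $y$. Use the same opponents' bids and tie-breaking numbers for all $y$, so that the winning events are nested. Group the bids $y\in[0,1]$ by the integer $\lfloor(y+w_j(y))/\alpha\rfloor$, and put one representative of each nonempty group in $\Gamma_j$. There are at most $2/\alpha+1\le3/\alpha$ groups.

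Two bids $y,y'$ in one group satisfy $|y-y'|+|w_j(y)-w_j(y')|<\alpha$, since $w_j$ is nondecreasing. Replacing one by the other changes utility by $|y-y'|$ when both win, and by at most $1$ when exactly one wins. So it changes expected utility by at most $\alpha$, for every type and all bids on the other items. Replacing all $k$ coordinates proves the lemma. \qed

\section{Missing Proofs from Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:force}}
\label{app:force}

Let $N=n-1$ and $\beta=200\eps\le1/4$. For $z\in\{\pm1\}^{N\times D}$, define a prior as follows. Bidder $i\le N$ has type $v^l$ with probability $(1+\beta z_{il})/(2ND)$ for each $l\ge1$, and type $v^0$ otherwise. Bidder $n$ has type $v^0$. Bounding KL divergence by $\chi^2$ divergence for each bidder, the divergence between any two of these priors is at most
\[
N\left(D\cdot\frac{(\beta/(ND))^2}{3/(8ND)}+\frac{(\beta/N)^2}{3/8}\right)\le6\beta^2.
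\]

Suppose $z$ and $z'$ differ in at least $ND/4$ entries. We show that some utility differs by more than $2\eps$ under the two priors. By symmetry, assume that $z_{il}>z'_{il}$ in at least half of the differing entries.

For opponent $i$, choose the pattern with $\omega_l=1$ exactly when $z_{il}>z'_{il}$. The class contains a strategy $\sigma_i$ whose expected regret in the corresponding environment is at most $2\eta$ at every type. Query the utility against these strategies of a bidder who values item $j$ at $1$ and all other items at $0$, and who bids $t$ on item $j$ and $0$ elsewhere.

Condition on her tie-breaking number for item $j$. Let $g_i(v)$ be the probability that opponent $i$, with type $v$, beats her on that item. By Markov's inequality,
\[
g_i(v^l)\ge0.99\ \text{ if }z_{il}>z'_{il},\qquad
g_i(v^l)\le0.01\ \text{ otherwise},\qquad
g_i(v^0)\le\frac1{100n}.
\]
Let $p_i$ and $p_i'$ be the expectations of $g_i$ under the priors $z$ and $z'$. Both are at most $3/(4N)$. So her winning probabilities $W=\prod_i(1-p_i)$ and $W'=\prod_i(1-p_i')$ are at least $1/4$. By the mean value theorem, there are $\lambda_i\in[1,4]$ such that
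\[
\ln\frac{W'}W=\sum_i\lambda_i(p_i-p_i')
=\frac{\beta}{2ND}\sum_{i,l}\lambda_i(z_{il}-z'_{il})\big(g_i(v^l)-g_i(v^0)\big).
\]
Each entry with $z_{il}>z'_{il}$ contributes at least $0.98\beta/(ND)$. Each entry with $z_{il}<z'_{il}$ contributes at least $-0.04\beta/(ND)$. There are at least $ND/8$ entries of the first kind, and they are at least as numerous as those of the second. Thus $\ln(W'/W)\ge\beta/10$, and $W'-W\ge\beta/40$.

Average over her tie-breaking number. Since $t\le1/2$, the two utilities differ by at least $\beta/80>2\eps$.

By the Gilbert--Varshamov bound, there are at least $\max\{2,e^{ND/8}\}$ sign matrices with pairwise distance at least $ND/4$. A successful learner identifies any one of them from its samples with probability at least $2/3$. Fano's inequality gives
\[
6m\beta^2+\ln2\ge ND/12.
\]
Hence $m=\Omega(ND/\beta^2)$ when $ND\ge20$. When $ND<20$, Pinsker's inequality applied to two of the matrices gives $m=\Omega(1/\beta^2)$, which is the same bound. \qed

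\end{document}
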